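# Differentially Private Stochastic Linear Bandits: How Much Is "Almost"?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanna, Girgis, Fragouli and Diggavi gave an $\epsilon$-differentially private algorithm for stochastic linear bandits whose regret is $O(\sqrt{T\log T}+\log^2T/\epsilon)$ with probability $1-1/T$. They compared its privacy term with a lower bound of order $\log T/\epsilon$. We determine the optimal regret at this confidence for every compact action set, up to factors independent of $T$ and $\epsilon$. The privacy term depends on the shape of the set. It is of order $\log T/\epsilon$ for polytopes, $\log^{3/2}T/\epsilon$ for the Euclidean ball, and $\log^{1+1/p}T/\epsilon$ for the $\ell_p$ ball with $1<p\le2$. Its worst case is $\log^2T/(\epsilon\log\log T)$, attained by one fixed subset of the plane. Their general bound can therefore be improved by a factor $\log\log T$, and by no more.

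## 1 Introduction

In a private linear bandit, the actions of the learner are public and must reveal little about the reward of any one client. Hanna et al. [1] showed that a trusted server pays only an additive price for this. Their elimination algorithm plays a small core set of the surviving actions in each batch and adds Laplace noise to the reward sums. Its regret is $O(\sqrt{T\log T}+\log^2T/\epsilon)$ with probability $1-1/T$.

One logarithm in the privacy term comes from the confidence level, and the other counts the batches. The lower bound quoted in [1], due to Shariff and Sheffet [2], has a single logarithm. We show that part of the second logarithm is unavoidable, and that the geometry of the action set $\mathcal A$ decides how large that part is.

We associate with $\mathcal A$ a function $M_{\mathcal A}$, its *overhead*, defined by a deterministic allocation problem. The optimal regret at confidence $1-\beta$, for $\beta\le1/T$, is

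$$
\Theta\left(\sqrt{T\log(1/\beta)}+\frac{\log(1/\beta)}{\epsilon}\,M_{\mathcal A}\Big(\frac{\epsilon T}{\log(1/\beta)}\Big)\right).\tag{1}
$$

Three theorems establish and evaluate this formula.

- The **lower bound** in (1) holds for every action set, and also under $(\epsilon,\delta)$-privacy with $\delta\le\beta/T$ (Theorem 1).
- A **matching algorithm** is $\epsilon$-private and uses $O(\log T)$ batches (Theorem 2). It explores only as much as its earlier batches have left necessary, and it uses an estimator whose total movement is bounded by the total noise.
- We **compute the overhead** for several action sets and in the worst case (Theorem 3 and Table 1).

| Action set | Privacy term | Reference |
|---|---|---|
| Any | $O(\log^2T/\epsilon)$ | [1] |
| Finite set or polytope | $\Theta(\log T/\epsilon)$ | Theorems 1–3; cf. [2, 3] |
| Euclidean ball or sphere | $\Theta(\log^{3/2}T/\epsilon)$ | Theorems 1–3 |
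| $\ell_p$ ball, $1<p\le2$ | $\Theta(\log^{1+1/p}T/\epsilon)$ | Theorems 1–3 |
| Worst case, attained for $d=2$ | $\Theta(\log^2T/(\epsilon\log\log T))$ | Theorems 1–3 |

*Table 1: The term added to $\sqrt{T\log T}$ at confidence $1-1/T$, for $T^{-0.99}\le\epsilon\le1$. It is the dominant term whenever $\epsilon\le T^{-1/2}$.*

**Our Work vs. Related Work.** For finitely many arms, private successive elimination [3] attains the order $\log T/\epsilon$. For linear bandits, Azize and Basu [4] prove an $\Omega(d/\epsilon)$ lower bound on expected regret, and further elimination algorithms appear in [5, 6]. Luu [7, Appendix I] reports a recent preprint giving the minimax expected regret $d\sqrt T+d^{3/2}/\epsilon$ up to powers of $\log T$. These results leave the logarithms open. We know of no earlier lower bound in this model whose privacy term grows faster than $\log T/\epsilon$ in fixed dimension.

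Our criterion is a minimax quantile in the sense of [8]. Bongole et al. [9] study such quantiles for finite-armed bandits under mutual-information privacy. The definition of $M_{\mathcal A}$ is in the spirit of the allocation programs for asymptotic regret [10], with a deadline added at every scale. Our analysis treats privacy noise as a budget of adversarial corruption, a model studied for linear bandits in [11]. Our estimator adapts the recursion on hyperplanes that Bansal et al. [12] used to chase nested convex bodies. Their norm is fixed, whereas ours grows with the data.

**Paper organization.** Section 2 defines the model and the overhead. Sections 3 and 4 give the lower bound and the algorithm, and Section 5 treats the examples. Full proofs are in the appendices.

## 2 Notation and Problem Formulation

**Stochastic linear bandits.** The action set $\mathcal A$ is a compact subset of the Euclidean unit ball that spans $\mathbb R^d$, with $d\ge2$. Thus

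$$\kappa=\min_{\|v\|_2=1}\max_{a\in\mathcal A}|\langle a,v\rangle|\in(0,1].$$

Client $t$ holds a table $f_t:\mathcal A\to[-1,1]$. The learner chooses $a_t$ and observes $r_t=f_t(a_t)$. In an *instance*, the tables are independent and $\mathbb Ef_t(a)=\langle a,\theta_*\rangle$ for some $\theta_*$ with $\|\theta_*\|_2\le1$. The gap of $a$ under a parameter $u$ is $\Delta_u(a)=\max_{b\in\mathcal A}\langle b-a,u\rangle$. The regret is $R_T=\sum_{t\le T}\Delta_{\theta_*}(a_t)$.

**Privacy Goal and Measures.**

**Definition 1.** An algorithm is $(\epsilon,\delta)$-DP if $\Pr_f[E]\le e^\epsilon\Pr_{f'}[E]+\delta$ for every set $E$ of action sequences and all sequences of tables $f,f'$ that differ in one client. We write $\epsilon$-DP when $\delta=0$.

The definition in [1] uses fixed reward sequences, that is, constant tables. For $\delta=0$ the two notions agree (see [6]). We need the nontrivial direction only for $\pm1$-valued tables, where it can be checked directly. If the actions have density $p(a\mid r)$ on the fixed reward sequence $r$, then on tables they have density $p(a\mid f_1(a_1),\dots,f_T(a_T))$. Changing one table changes one entry of the reward sequence.

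**Assumption 1.** Put $\lambda=\log(1/\beta)$ and $\Lambda=\lambda/\epsilon$. We assume $T\ge225$, $0<\epsilon\le1$, $0<\beta\le1/T$, $0\le\delta\le\beta/T$ and $\Lambda\le T$.

**The overhead of an action set.** For $g\ge0$ define the seminorm

$$\|v\|_{u,g}=\max\big\{\mathbb E_{a\sim\pi}|\langle a,v\rangle|\;:\;\mathbb E_{a\sim\pi}\Delta_u(a)\le g\big\},$$

where $\pi$ ranges over distributions on $\mathcal A$. It is the largest signal about the direction $v$ that one round can collect at expected regret $g$.

This seminorm is the support function of the set $Z_u(g)$ of all means $\mathbb E[\sigma a]$, where $(a,\sigma)$ is a random element of $\mathcal A\times\{\pm1\}$ with $\mathbb E\Delta_u(a)\le g$. The set $Z_u(g)$ is compact, since it is the projection of a closed slice of $\mathrm{conv}\{(\pm a,\Delta_u(a)):a\in\mathcal A\}$. As a function of $g$, the seminorm is nondecreasing, right-continuous (by compactness) and concave (by mixing). In particular,

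$$\|v\|_{u,\alpha g}\ge\alpha\|v\|_{u,g}\qquad(0\le\alpha\le1).\tag{2}$$

**Definition 2.** Let $x\ge1$. A *schedule* is a measurable function $g:[0,x]\to[0,\infty)$ with $\int_0^xg\le1$. It has *overhead $M$ at $\theta$* if

$$\int_0^t\|v\|_{\theta,g(s)}\,ds\;\ge\;\frac tM\,\|v\|_{\theta,1/t}\qquad\text{for all }t\in[1,x],\ v\in\mathbb R^d.\tag{3}$$

We let $M_{\mathcal A}(x)$ be the infimum of those $M\ge1$ for which every $\theta$ in the unit ball has a schedule with overhead $M$.

By concavity, $t\|v\|_{\theta,1/t}$ is the most signal that one unit of regret can buy before the deadline $t$. The overhead is the loss incurred when one schedule has to serve all deadlines.

**Lemma 1.** We have $M_{\mathcal A}(1)=1$ and $M_{\mathcal A}(Kx)\le4\max\{M_{\mathcal A}(x),\,1+\log K\}$ for $K,x\ge1$.

*Proof.* For $x=1$ take $g\equiv1$. Given a schedule on $[0,x]$ with overhead $M$, halve it and continue it by $1/(2s(1+\log K))$ on $(x,Kx]$. By (2), the first part gives (3) with overhead $4M$ for $t\le2x$. The second part gives (3) with overhead $4(1+\log K)$ for $t>2x$. ∎

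## 3 Stochastic Linear Bandits with Central DP: Lower Bound

**Main Idea.** A private learner can rule out $\theta+v$ in favor of $\theta$ at confidence $1-\beta$ only once $\sum_t|\langle a_t,v\rangle|$ reaches order $\Lambda$. It must do so before its regret under $\theta+v$ exceeds the promised bound. Every alternative thus comes with a deadline, and the behavior of the learner under $\theta$ defines a schedule that meets all of them.

**Theorem 1.** *Under Assumption 1, suppose that an $(\epsilon,\delta)$-DP algorithm satisfies $\Pr[R_T>R]\le\beta$ on every instance. Then*

$$R\ge c\,\kappa\left(\sqrt{T\lambda}+\Lambda\,M_{\mathcal A}(T/\Lambda)\right),$$

*where $c>0$ is a universal constant.*

**Proof Outline.** Two-point arguments give $R\gtrsim\kappa(\sqrt{T\lambda}+\Lambda)$. We then take as a schedule the expected gap of the algorithm in each round, conditioned on low regret, with time rescaled. A violation of (3) would give an instance on which the algorithm fails with probability above $\beta$. See Appendix A. □

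**Remark 1.** The proof uses only the privacy of the action sequence. It therefore covers shuffled protocols in which the server assigns the actions. It does not cover guarantees that rely on hiding this assignment, such as that of Algorithm 3 in [1].

## 4 Stochastic Linear Bandits with Central DP: A Matching Algorithm

**Main Idea.** While the privacy noise dominates, the algorithm of [1] plays actions with gap up to order $\Lambda/t$ at time $t$. This corresponds to $g(s)=1/s$, whose integral produces the second logarithm. We keep its geometric batches and its noisy sums over a small core set, and make three changes.

**1.** The server chooses the **smallest gap budget** that brings its accumulated information up to a target. Exploration can always be postponed to a longer batch at no extra cost, so this greedy rule competes with the best schedule for the unknown $\theta_*$.

**2.** The **core set** is taken from $Z_u(g)$, so its elements are randomized actions.

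**Lemma 2** (Barycentric spanner [13]). *Every nonempty compact $Z\subset\mathbb R^d$ contains points $z_1,\dots,z_d$, possibly repeated, such that every $z\in Z$ is a linear combination of them with coefficients in $[-1,1]$.*

**3.** Since old batches are reused, one large noise value could be paid for at many later scales. A **stable estimator** prevents this.

**Lemma 3** (Stable estimation). *Let $X$ be a $d$-dimensional real affine space. At steps $i=0,1,\dots$ we receive a point $y_i\in X$ and a seminorm $B_i$ on the direction space of $X$, where $B_0$ is a norm. Put $I_i=B_0+\dots+B_i$. There is a deterministic online rule producing $u_i\in X$ such that, for all $n$ and all $\theta\in X$,*

$$I_n(u_n-\theta)+\sum_{i=1}^nI_{i-1}(u_i-u_{i-1})\le\Gamma_d\sum_{i=0}^nB_i(y_i-\theta),$$

*where $\Gamma_d=d^{O(d)}$ depends only on $d$.*

The constant does not depend on $n$ or on how much the norms grow. The proof is in Appendix B.3.

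**Algorithm Pseudo-Code.** Below, $C_1\ge1$ is the constant of Lemma 6, which depends only on $d$. Inequalities between seminorms are required to hold at every vector.

> **Algorithm 1.** Input: $\mathcal A,T,\epsilon,\beta$.
>
> 1. Set $M=2M_{\mathcal A}(T/\Lambda)$ and $D=2C_1\Gamma_d\Lambda$. Let $n_0$ be the least multiple of $d$ with $n_0\ge128MD$, and let $n_i=2^in_0$.
> 2. Let $m$ be the largest $i\ge0$ with $n_i\le\min\{\lambda/\epsilon^2,2T\}$, or $m=-1$ if there is none. Set $u_{-1}=0$ and $I_{-1}=0$.
>
> For $i=0,1,\dots$, until round $T$:
>
> 3. If $i\le m$, let $g_i$ be the least $g\ge0$ such that
> $$I_{i-1}+n_i\|\cdot\|_{u_{i-1},g}\ \ge\ \frac{n_i}{4M}\|\cdot\|_{u_{i-1},2^{-i}}.\tag{4}$$
> If $i>m$, let $g_i=2^{m+3-2i}+24C_1\sqrt{\lambda/n_i}$.
> 4. Choose $z_1,\dots,z_d\in Z_{u_{i-1}}(g_i)$ by Lemma 2.
> 5. For each $k$, play $n_i/d$ rounds. In each, draw a fresh pair $(a_t,\sigma_t)$ with $\mathbb E[\sigma_ta_t]=z_k$ and $\mathbb E\Delta_{u_{i-1}}(a_t)\le g_i$. Let $\hat r_{ik}$ be $\sum_t\sigma_tr_t+\mathsf{Lap}(2/\epsilon)$, rounded to the nearest integer.
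> 6. Let $y_i$ minimize $\sum_k|\frac{n_i}d\langle z_k,y\rangle-\hat r_{ik}|$. Set $B_i=n_i\|\cdot\|_{u_{i-1},g_i}$ and $I_i=I_{i-1}+B_i$.
> 7. If $i\le m$, obtain $u_i$ from Lemma 3. Otherwise set $u_i=y_i$.

The least $g$ in Step 3 exists by right-continuity, since $g=2^{-i}$ satisfies (4). All gaps under $u_{-1}=0$ vanish, so $B_0=n_0\max_a|\langle a,\cdot\rangle|$ is a norm. The rounding in Step 5 makes the set of possible states countable, so all choices are measurable.

**Algorithm Performance.**

**Theorem 2.** *Algorithm 1 is $\epsilon$-DP. Under Assumption 1, on every instance and with probability at least $1-\beta$,*

$$R_T\le C\left(\sqrt{T\lambda}+\Lambda\,M_{\mathcal A}(T/\Lambda)\right),$$

*where $C$ depends only on $d$.*

**Proof Outline.** In batches $0,\dots,m$ the total noise is $O(\Lambda)$. The regret caused by inaccurate estimates is charged to the later movement of the estimator, which Lemma 3 bounds. The regret caused by exploration is compared with a good schedule for $\theta_*$. After batch $m$ the sampling noise dominates, and the remaining regret is a geometric sum. See Appendix B. □

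**Remark 2.** Theorems 1 and 2 prove (1). Hence privacy is free, up to constants, exactly when $\epsilon\gtrsim M_{\mathcal A}(T/\Lambda)\sqrt{\lambda/T}$.

**Remark 3.** The characterization is sharp in $T$, $\epsilon$ and $\beta$. We make no claim of optimality in $d$ or of computational efficiency. The lower bound concerns high-probability guarantees, as in Theorem 1 of [1], and does not imply the same bound in expectation.

## 5 Examples

The seminorms depend only on the convex hull of $\mathcal A$, because gaps are affine in $a$ and $|\langle a,v\rangle|$ is convex. A polytope therefore has the same overhead as its vertex set, and a sphere has the same overhead as its ball.

**Theorem 3.** *Let $x\ge e^3$.*

1. *Every $\mathcal A$ satisfies $M_{\mathcal A}(x)\le4\log x/\log\log x$.*
2. *With $h_j=1/j!$, the planar set $\mathcal A=\{0\}\cup\{\frac12(h_j,-h_j^2):j\ge1\}$ satisfies $M_{\mathcal A}(x)=\Omega(\log x/\log\log x)$.*
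3. *The unit $\ell_p$ ball, $1<p\le2$, satisfies $M_{\mathcal A}(x)=\Theta(\log^{1/p}x)$, with constants depending only on $p$.*
4. *A set of $K$ actions satisfies $M_{\mathcal A}(x)\le K$.*

**Proof Outline.** The upper bounds in parts 1 and 3 use a schedule of order $1/(s\log x)$. The lower bound in part 3 follows from Hardy's inequality. In part 2 the points are so widely spaced in scale that each must be tested separately. See Appendix C. □

## Appendix A: Analysis of the Lower Bound (Proof of Theorem 1)

We use instances with rewards $\pm1$. Let $U_t$ be independent and uniform on $[-1,1]$, and let $f_t(a)=1$ exactly when $U_t\le\langle a,\theta\rangle$. Write $\Pr_\theta$ for the resulting law. We may assume $R>0$. Privacy enters through Lemma 4, at the end of this appendix.

**Two-point bounds.** Take a unit vector $v$ orthogonal to some action. Then $\max_{a,b}\langle a-b,v\rangle\ge\kappa$. Let $\gamma=3R/(\kappa T)$. If $\gamma>1/2$, then $R>\kappa T/6$, and (5) below holds because $T\ge\Lambda\ge\lambda$.

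Otherwise consider the instances $\pm\gamma v$. The two regrets of any action sequence sum to at least $\gamma\kappa T=3R$. So the event that the regret under $\gamma v$ is at most $R$ has probability at least $1-\beta$ under $\gamma v$, and at most $\beta$ under $-\gamma v$. Lemma 4 gives $2\gamma T\ge\Lambda/4$.

The relative entropy between the two histories is at most $3\gamma^2T$. The Bretagnolle–Huber inequality [14, Theorem 14.2] states that $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. It gives $3\gamma^2T\ge\log(1/(4\beta))\ge\lambda/2$. In all cases,

$$R\ge\kappa\Lambda/24\qquad\text{and}\qquad R\ge\kappa\sqrt{T\lambda}/8.\tag{5}$$

**Extracting a schedule.** Put $\nu=\kappa/15$ and $R'=\max\{R/\nu,\Lambda\}$. By (5), $R'\le24R/\kappa$, so it suffices to prove

$$M_{\mathcal A}(T/\Lambda)\le224R'/\Lambda.\tag{6}$$

If $R'>T$, this follows from Lemma 1 with $x=1$. Assume $R'\le T$.

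Fix $\theta$ in the unit ball and run the algorithm on the instance $\nu\theta$. Let $G$ be the event $R_T\le R$. On $G$ we have $\sum_k\Delta_\theta(a_k)\le R'$. Hence

$$g(s)=\mathbb E\big[\Delta_\theta(a_{\lceil sR'\rceil})\mid G\big],\qquad0<s\le T/R',$$

is a schedule.

To bound its overhead, fix $t\in[1,T/R']$ and $v\ne0$. Gaps are at most $2$, so (2) gives $\|v\|_{\theta,1/t}\ge\kappa\|v\|_2/(2t)$. Rescale $v$ so that $t\|v\|_{\theta,1/t}=7$. Then $\|v\|_2\le14/\kappa$, so $\nu(\theta\pm v)$ lie in the unit ball. Define

$$J=\int_0^t\|v\|_{\theta,g(s)}\,ds,\qquad n=\lfloor tR'\rfloor\ge tR'/2,\qquad X=\sum_{k\le n}|\langle a_k,v\rangle|.$$

We claim that $J\ge\Lambda/(8R')$. This is clear if $J>1/2$, so suppose $J\le1/2$.

By the definition of the seminorm, $\mathbb E[X\mid G]\le R'J$. By Markov's inequality, the event $E=\{X\le2R'J\}$ has $\Pr_{\nu\theta}[E]\ge(1-\beta)/2\ge1/3$.

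Since $\|v\|_{\theta,1/t}=7/t$, some action $a$ satisfies $|\langle a,v\rangle|-\Delta_\theta(a)\ge6/t$. Replace $v$ by $-v$ if needed so that $\langle a,v\rangle>0$. Then $\Delta_{\theta+v}(b)\ge6/t-|\langle b,v\rangle|$ for every action $b$. On $E$, the regret under $\nu(\theta+v)$ is therefore at least

$$\nu(6n/t-X)\ge2\nu R'>R.$$

So $\Pr_{\nu(\theta+v)}[E]\le\beta$. Lemma 4 gives $2\nu R'J\ge\Lambda/4$, which proves the claim.

Thus $M_{\mathcal A}(T/R')\le56R'/\Lambda$. Lemma 1 with $K=R'/\Lambda$ gives (6). ∎

The next lemma is a variant of the private change-of-measure arguments in [4, 7, 15].

**Lemma 4.** *Let $\theta_0,\theta_1$ lie in the unit ball. Let $E$ be an event, determined by $a_1,\dots,a_n$, on which $\sum_{k\le n}|\langle a_k,\theta_1-\theta_0\rangle|\le S$. If an $(\epsilon,\delta)$-DP algorithm has $\Pr_{\theta_0}[E]\ge1/3$ and $\Pr_{\theta_1}[E]\le\beta$, then $S\ge\Lambda/4$.*

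*Proof.* Let $w=\theta_1-\theta_0$, $\theta_\tau=\theta_0+\tau w$ and $P(\tau)=\Pr_{\theta_\tau}[E]$. Let $\mathcal M(\cdot\mid r)$ be the law of the first $n$ actions on the fixed reward sequence $r$. Then

$$P(\tau)=\sum_{r\in\{\pm1\}^n}\int_E\ \prod_{k\le n}\frac{1+r_k\langle a_k,\theta_\tau\rangle}2\ \mathcal M(da\mid r).$$

Let $\mathbb E^{k,\pm}$ denote expectation under $\theta_\tau$ with table $k$ replaced by the constant $\pm1$. Differentiating gives

$$P'(\tau)=\frac12\sum_{k\le n}(\mathbb E^{k,+}-\mathbb E^{k,-})\big[\langle a_k,w\rangle\mathbf 1_E\big].$$

For a function $\phi$ of the actions with values in $[0,2]$, privacy gives

$$|\mathbb E^{k,\pm}\phi-\mathbb E_{\theta_\tau}\phi|\le(e^\epsilon-1)\mathbb E_{\theta_\tau}\phi+2\delta.$$

Apply this to the positive and negative parts of $\langle a_k,w\rangle\mathbf 1_E$ and sum over $k$. We obtain $|P'|\le2\epsilon SP+4\delta T$. By Grönwall's inequality,

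$$1/3\le e^{2\epsilon S}(\beta+4\delta T)\le5\beta e^{2\epsilon S}.$$

Since $\beta\le1/225$, it follows that $2\epsilon S\ge\lambda/2$. ∎

## Appendix B: Regret and Privacy Analysis of Algorithm 1 (Proof of Theorem 2)

### B.1 Privacy Analysis

Consider the transcript of all pairs $(a_t,\sigma_t)$ and all noisy sums. The pairs of a batch are drawn from a law determined by earlier noisy sums. Given the pairs, the table of one client affects one sum, by at most $2$. So only one conditional law in the transcript depends on that table, and the Laplace noise limits its change to a factor $e^\epsilon$. The transcript, and hence the action sequence, is $\epsilon$-DP.

### B.2 Regret Analysis

Write $\theta=\theta_*$. We have $n_0=O_d(\Lambda M_{\mathcal A}(T/\Lambda))$, so the bound is trivial if $n_0>T$. Otherwise, for the analysis, complete all batches with $n_i\le2T$, using noiseless rewards after round $T$. These batches cover the first $T$ rounds.

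Let $\ell_i=B_i(y_i-\theta)$. We work on the event of Lemma 6, which has probability at least $1-\beta/2$ and on which

$$\ell_0+\dots+\ell_i\le C_1(\sqrt{n_i\lambda}+\Lambda)\qquad\text{for all }i.\tag{7}$$

For $i\le m$ we have $\sqrt{n_i\lambda}\le\Lambda$. With $\mu_i=I_{i-1}(u_i-u_{i-1})$, Lemma 3 then gives

$$I_i(u_i-\theta)\le D\quad(0\le i\le m),\qquad\sum_{i=1}^m\mu_i\le D.\tag{8}$$

We measure the accuracy of an estimate $u$ by

$$\rho(u)=\inf\{g>0:\|u-\theta\|_{\theta,g}\le g/4\}.$$

**Lemma 5.** *With $\rho=\rho(u)$, the following hold.*

(a) $\|u-\theta\|_{\theta,\rho}=\rho/4$.

(b) $\Delta_\theta\le\frac43\Delta_u+\frac23\rho$ *on* $\mathcal A$.

(c) $\frac12\|\cdot\|_{\theta,g}\le\|\cdot\|_{u,g}\le2\|\cdot\|_{\theta,g}$ *for all* $g\ge\rho$.

*Proof.* By (2), the inequality defining $\rho$ holds for all $g>\rho$. It fails for $0<g<\rho$. Monotonicity in $g$ then gives (a).

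It follows that every action satisfies

$$|\langle a,u-\theta\rangle|\le\|u-\theta\|_{\theta,\Delta_\theta(a)+\rho}\le(\Delta_\theta(a)+\rho)/4.$$

So the optimal values under $u$ and $\theta$ differ by at most $\rho/4$, and $|\Delta_u-\Delta_\theta|\le\Delta_\theta/4+\rho/2$. This gives (b). It also shows that, for $g\ge\rho$, a distribution with mean gap at most $g$ under one parameter has mean gap at most $2g$ under the other. Now (c) follows from (2). ∎

Let $\rho_i=\rho(u_{i-1})$. By Lemma 5(b), each round of batch $i$ has conditional expected regret at most $\frac43g_i+\frac23\rho_i$. Steps 1–3 below concern the case $m\ge0$.

**Step 1: the information stays above its target.** We show by induction that, for $0\le i\le m$,

$$I_i\ge\frac{n_i}{8M}\|\cdot\|_{\theta,2^{-i}},\qquad\|u_i-\theta\|_{\theta,2^{-i}}\le\frac{2^{-i}}{16},\qquad\rho_{i+1}\le2^{-i-1}.\tag{9}$$

The first inequality holds for $i=0$ because $I_0=n_0\max_a|\langle a,\cdot\rangle|$. It implies the second by (8) and $n_0\ge128MD$. The second implies the third by monotonicity in $g$. Finally, the third inequality, Lemma 5(c) and (4) give the first inequality for $i+1$.

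**Step 2: the cost of inaccurate estimates.** Fix $1\le i\le m$. Let $k\le m$ be the largest index with $2^{-k}\ge\rho_i$. Then $k\ge i$ by (9), and $2^{-k}\le2\rho_i+2^{-m}$. By Lemma 5(a), the triangle inequality and (9),

$$\frac{\rho_i}4\le\|u_k-\theta\|_{\theta,2^{-k}}+\sum_{j=i}^k\|u_j-u_{j-1}\|_{\theta,2^{-(j-1)}}\le\frac{2\rho_i+2^{-m}}{16}+16M\sum_{j=i}^m\frac{\mu_j}{n_j}.$$

Hence $\rho_i\le2^{-m-1}+128M\sum_{j=i}^m\mu_j/n_j$. Multiply by $n_i$ and sum over $i$. Since $\sum_{i\le j}n_i\le2n_j$, inequality (8) gives

$$\sum_{i=1}^mn_i\rho_i\le n_0+256MD\le3n_0.\tag{10}$$

**Step 3: the cost of exploration.** Let $g^*$ be a schedule on $[0,T/\Lambda]$ with overhead $M$ at $\theta$, and put $W(s)=\int_0^sg^*$. Note that $2^m\le2T/n_0\le T/\Lambda$.

Call a batch $j\in\{1,\dots,m\}$ *reliable* if $g_j>\rho_j$. Let $G_i$ be the sum of $2^jg_j$ over reliable $j\le i$. We claim that $G_i\le W(2^i)$ for all $i\le m$.

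Suppose that $i$ is the first index where this fails. Then $i$ is reliable, and we can choose $g_i'\in(\rho_i,g_i)$ with $G_{i-1}+2^ig_i'\ge W(2^i)$. Put $g_j'=g_j$ for $j<i$.

Cut $[0,2^i]$ at the points $\min\{s:W(s)=G_j\}$, for reliable $j<i$. The point for $j$ is at most $2^j$, by the minimality of $i$. This gives one interval $P_j\subseteq[0,2^j]$ for each reliable $j\le i$, with $\int_{P_j}g^*\le2^jg_j'$.

Apply Jensen's inequality on $[0,2^j]$ to the function $g^*\mathbf 1_{P_j}$, and then Lemma 5(c). For every $v$,

$$\int_{P_j}\|v\|_{\theta,g^*(s)}\,ds\le2^j\|v\|_{\theta,g_j'}\le\frac{2n_j}{n_0}\|v\|_{u_{j-1},g_j'}.$$

Sum over $j$, and use (3) at $t=2^i$ followed by Lemma 5(c):

$$I_{i-1}(v)+n_i\|v\|_{u_{i-1},g_i'}\ge\frac{n_i}{2M}\|v\|_{\theta,2^{-i}}\ge\frac{n_i}{4M}\|v\|_{u_{i-1},2^{-i}}.$$

So $g_i'<g_i$ satisfies (4), contradicting the choice of $g_i$. This proves the claim.

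The reliable batches therefore contribute at most $n_0$ to $\sum_{i=1}^mn_ig_i$. The others contribute at most $3n_0$, by (10). Batch $0$ costs at most $2n_0$. So the conditional expected regrets of batches $0,\dots,m$ sum to at most $10n_0$.

**Step 4: the remaining batches.** We claim that $\rho_i\le g_i$ for $i>m$. For $i=m+1$ this follows from (9), or from $\rho(0)\le4$ if $m=-1$.

Suppose it holds for $i$. Since $n_i>\lambda/\epsilon^2$, inequality (7) gives $\ell_i\le2C_1\sqrt{n_i\lambda}$. As $u_i=y_i$ and $g_{i+1}\le g_i$, Lemma 5(c) gives

$$\|u_i-\theta\|_{\theta,g_{i+1}}\le2\ell_i/n_i\le4C_1\sqrt{\lambda/n_i}\le g_{i+1}/4.$$

This proves the claim. These batches contribute at most $\sum_{i>m}2n_ig_i\le16n_0+O_d(\sqrt{T\lambda})$.

Finally, by the Azuma–Hoeffding inequality, $R_T$ exceeds the sum of the conditional expected regrets by more than $\sqrt{2T\log(2/\beta)}$ with probability at most $\beta/2$. A union bound gives $R_T\le26n_0+O_d(\sqrt{T\lambda})$ with probability at least $1-\beta$. ∎

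**Lemma 6.** *There is $C_1$, depending only on $d$, such that (7) holds with probability at least $1-\beta/2$.*

*Proof.* By Lemma 2 and the choice of $y_i$,

$$\ell_i\le n_i\sum_k|\langle z_k,y_i-\theta\rangle|\le2d\sum_k\Big|\hat r_{ik}-\frac{n_i}d\langle z_k,\theta\rangle\Big|.$$

There are $N\le2d\lambda$ sums in all, because $\lambda\ge\log T$. Each term on the right is at most a sampling error, plus an absolute Laplace variable, plus a rounding error of $1/2$.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\beta/4$ every sampling error in every batch $i$ is at most $\sqrt{2n_i\log(8N/\beta)}$.

A variable $Y\sim\mathsf{Lap}(2/\epsilon)$ has $\mathbb Ee^{\epsilon|Y|/4}=2$. So, with probability at least $1-\beta/4$, the absolute Laplace variables of all batches sum to at most

$$\frac4\epsilon\big(N\log2+\log(4/\beta)\big)=O_d(\Lambda).$$

Summing the geometric series of sampling errors gives (7). ∎

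### B.3 Proof of Lemma 3

We use induction on $d$, with $\Gamma_0=0$ for a single point. Put $\ell_j=B_j(y_j-\theta)$.

**The rule.** Set $u_0=y_0$ and start a *phase* at step $0$. When a phase starts at step $s$, choose linear functionals $\phi_1,\dots,\phi_d$ such that

$$\max_k|\phi_k(v)|\le I_s(v)\le d\max_k|\phi_k(v)|\qquad\text{for all }v.$$

They exist by Lemma 2, applied to the dual unit ball of $I_s$.

For each $k$, run a copy of the $(d-1)$-dimensional rule on the hyperplane $H_k=\{u:\phi_k(u-u_s)=0\}$. Its first input is $(u_s,I_s)$. At each step $j>s$ its input is $(y_j^k,B_j)$, where $y_j^k$ is a point of $H_k$ nearest to $y_j$ in $B_j$. The accumulated norm of each copy at step $i$ is thus the restriction of $I_i$.

Call $k$ *alive* at step $i>s$ if some $v$ has $\phi_k(v)=1$ and $I_i(v)\le2d$. An index that has died stays dead for the rest of the phase.

- If some index is alive, let $u_i$ be the output of the copy with the least alive index.
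- Otherwise let $u_i$ minimize $\sum_{s<j\le i}B_j(u-y_j)$, end the phase, and start a new one at $i$.

**Analysis of a phase.** Consider the steps of one phase, up to step $n$ at the latest. Let $e=I_s(u_s-\theta)$, and let $\ell$ be the sum of $\ell_j$ over its steps $j>s$.

Suppose the phase ends at step $i$. No index is alive, so $I_i\ge2d\max_k|\phi_k|\ge2I_s$. Therefore

$$I_i(u_i-\theta)\le2\sum_{s<j\le i}B_j(u_i-\theta)\le4\ell.\tag{11}$$

In particular, the error $e$ is not passed on to the next phase.

Next, let $k$ be an index that is alive at some step. Let $i_k$ be the last such step, with witness $v$. The point $\theta^k=\theta+\phi_k(u_s-\theta)v$ lies in $H_k$ and satisfies $I_{i_k}(\theta^k-\theta)\le2de$. Also $B_j(y_j^k-\theta^k)\le2B_j(y_j-\theta^k)$, by the choice of $y_j^k$. So the total input error of copy $k$ up to step $i_k$, relative to $\theta^k$, is at most

$$e+2\ell+2I_{i_k}(\theta^k-\theta)\le5d(e+\ell).$$

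Put $F=(5d\,\Gamma_{d-1}+4d)(e+\ell)$. By the induction hypothesis, copy $k$ moves by at most $F$ in total up to step $i_k$. Moreover, its output at any step $i\le i_k$ is within $F$ of $\theta$ in the norm $I_i$. Together with (11), this shows that $I_i(u_i-\theta)\le F$ at every step of the phase, including its two ends.

There are at most $d+1$ steps at which $u_{i-1}$ and $u_i$ do not come from the same copy. At each of them,

$$I_{i-1}(u_i-u_{i-1})\le I_i(u_i-\theta)+I_{i-1}(u_{i-1}-\theta)\le2F.$$

The movement during the phase is therefore at most $(3d+2)F$.

**Summing over phases.** The first phase has $e=\ell_0$. By (11), each later phase has $e$ at most four times the $\ell$ of the preceding phase. So the quantities $e+\ell$ sum to at most $5\sum_{j\le n}\ell_j$. The lemma follows with

$$\Gamma_d=5(3d+3)(5d\,\Gamma_{d-1}+4d).\qquad∎$$

## Appendix C: Analysis of the Examples (Proof of Theorem 3)

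Put $L=\log x$. Let $g^\circ$ be the schedule equal to $1/2$ on $[0,1]$ and to $1/(2Ls)$ on $(1,x]$.

**Part 1.** By (2) and monotonicity,

$$\int_0^t\|v\|_{\theta,g^\circ(s)}\,ds\ge\|v\|_{\theta,1/t}\int_0^t\min\{1,tg^\circ(s)\}\,ds.$$

If $t\le\sqrt L$, the interval $[0,1]$ contributes at least $1/2\ge t\log L/(2L)$ to the last integral. If $t>\sqrt L$, the interval $[t/\sqrt L,t]$ contributes $t\log L/(4L)$. So $g^\circ$ has overhead $4L/\log L$.

**Part 2.** Take $\theta=e_2$ and $v=e_1$. Action $i$ has gap $h_i^2/2$ and signal $|\langle a,v\rangle|=h_i/2$. Put $t_j=2/h_j^2$, so that $t_j\|v\|_{\theta,1/t_j}\ge1/h_j$.

Suppose $t_{2N}\le x$. In the following sums $j$ ranges over $N<j\le2N$. Let $w(s)=\sum_{j:\,t_j\ge s}h_j$. We have $\sum_{j\ge i}h_j\le2h_i$, and $h_i\le h_j/N$ when $j<i$. So, for every action $i$,

$$w(s)\frac{h_i}2\le h_i^2+\frac1N\sum_{j:\,t_j\ge s}\frac1{t_j}.$$

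Averaging over a distribution on $\mathcal A$ gives

$$w(s)\|v\|_{\theta,g}\le2g+\frac1N\sum_{j:\,t_j\ge s}\frac1{t_j}.$$

Integrating this along a schedule with overhead $M$ gives

$$\frac NM\le\sum_jh_j\int_0^{t_j}\|v\|_{\theta,g(s)}\,ds\le2+1.$$

Thus $M_{\mathcal A}(x)\ge N/3$ whenever $2((2N)!)^2\le x$. For large $x$ this allows $N=\Omega(\log x/\log\log x)$. For bounded $x$ use $M_{\mathcal A}\ge1$.

**Part 3, lower bound.** Again take $\theta=e_2$ and $v=e_1$. Every action satisfies

$$\Delta_\theta(a)\ge1-(1-|a_1|^p)^{1/p}\ge|a_1|^p/p,$$

so $\|v\|_{\theta,g}\le(pg)^{1/p}$. For $g\le1$, the action $g^{1/p}e_1+(1-g)^{1/p}e_2$ shows that $\|v\|_{\theta,g}\ge g^{1/p}$. Hence (3) implies

$$\frac1{M^pt}\le p\left(\frac1t\int_0^tg(s)^{1/p}\,ds\right)^p\qquad(1\le t\le x).$$

Hardy's inequality states that $\int_0^\infty(\frac1t\int_0^tf)^p\,dt\le(\frac p{p-1})^p\int_0^\infty f^p$ for $f\ge0$. Integrating over $t\in[1,x]$ gives $L/M^p\le p(\frac p{p-1})^p$.

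**Part 3, upper bound.** We strengthen (2) to

$$\|v\|_{\theta,\alpha g}\ge c_p\,\alpha^{1/p}\|v\|_{\theta,g}\qquad(0<\alpha\le1).\tag{12}$$

Since $g^\circ(s)\ge1/(2Lt)$ for $s\le t$, this shows that $g^\circ$ has overhead $(2L)^{1/p}/c_p$.

Inequality (12) is trivial for $\theta=0$, and it is unaffected by rescaling $\theta$. So assume that the optimal action $a^*$ has value $1$. With $\Phi(a)=\|a\|_p^p/p$ we then have $\nabla\Phi(a^*)=\theta$. Define

$$\Psi(w)=\Phi(a^*+w)-\Phi(a^*)-\langle\theta,w\rangle.$$

The contribution of coordinate $j$ to $\Psi(w)$ is within constant factors, depending on $p$, of $w_j^2(|a^*_j|+|w_j|)^{p-2}$. To see this, use homogeneity to assume $|a_j^*|+|w_j|=1$. The ratio of the two expressions is then positive and continuous for $w_j\ne0$, and it tends to $(p-1)/2$ as $w_j\to0$. Since $p\le2$, it follows that $2\Psi(\tau w)\le C_p\tau^p\Psi(w)$ for $0\le\tau\le1$. We may take $C_p\ge4^p$.

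Choose $\tau\le1/4$ with $C_p\tau^p=\alpha$. For an action $a$, put $w=a-a^*$, $y=a^*+\tau w$ and $b=y/\|y\|_p$. Then $\Psi(w)\le\Delta_\theta(a)$ and $1/2\le\|y\|_p\le1$. By Young's inequality,

$$\|y\|_p\le\Phi(y)+1-1/p=\langle y,\theta\rangle+\Psi(\tau w).$$

Therefore

$$\Delta_\theta(b)\le2\Psi(\tau w)\le\alpha\Delta_\theta(a),\qquad|\langle b,v\rangle|\ge\tau|\langle a,v\rangle|-|\langle a^*,v\rangle|.$$

Apply the map $a\mapsto b$ to a distribution attaining $\|v\|_{\theta,g}$. Since $|\langle a^*,v\rangle|\le\|v\|_{\theta,\alpha g}$, we obtain $2\|v\|_{\theta,\alpha g}\ge\tau\|v\|_{\theta,g}$, which is (12).

**Part 4.** At time $s$, give probability $1/K$ to each action with $s\Delta_\theta(a)\le1$, and give the rest to an optimal action. Let $g(s)$ be the mean gap of this distribution. Then $\int g\le1$. With the convention $1/0=\infty$,

$$\int_0^t\|v\|_{\theta,g(s)}\,ds\ge\frac1K\sum_a\min\Big\{t,\frac1{\Delta_\theta(a)}\Big\}|\langle a,v\rangle|\ge\frac tK\|v\|_{\theta,1/t}.$$

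The last step holds because a distribution with mean gap at most $1/t$ gives $a$ probability at most $\min\{1,1/(t\Delta_\theta(a))\}$. ∎
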